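# Failure of Superlinear Convergence of a Nonsmooth Equation Based BFGS Method at Degenerate KKT Points

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, Yamashita and Fukushima proved that their BFGS method for KKT systems converges superlinearly under strict complementarity, and asked whether this hypothesis can be dropped. We give two negative answers for KKT points that satisfy the linear independence and strong second order conditions.

First, every such point with a weakly active constraint becomes a counterexample after a linear change of variables and a positive scaling of constraints. Suitable initial data then produce a run with unit steps that converges linearly and not even R-superlinearly. Under a mild bound on one parameter, this run is the same for all admissible smoothing parameters.

Second, suppose that exactly one constraint is weakly active. Then, without rescaling and for all initial data, the smoothing sequences that produce an infinite run converging Q-superlinearly to the point form a null set.

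**Key Words** KKT system, Fischer–Burmeister function, BFGS method, strict complementarity, lower bound

## 1. Introduction

Given twice continuously differentiable maps $f:R^n\to R$, $g:R^n\to R^m$ and $h:R^n\to R^l$, we study the program

$$\min f(x)\quad\text{s.t.}\quad g(x)\ge0,\quad h(x)=0. \tag{1.1}$$

Put $N=n+m+l$, $z=(x,\lambda,\mu)\in R^N$ and $L(z)=\nabla f(x)-\nabla g(x)\lambda-\nabla h(x)\mu$. Let $\psi(a,b)=a+b-\sqrt{a^2+b^2}$ be the negative of the Fischer–Burmeister function. The KKT points of (1.1) are the zeros of

$$F(z)=\big(L(z),\ \psi(g_1(x),\lambda_1),\dots,\psi(g_m(x),\lambda_m),\ -h(x)\big). \tag{1.2}$$

At a KKT point $\bar z$, the constraints indexed by $D=\{i\mid g_i(\bar x)=\bar\lambda_i=0\}$ are called weakly active. Strict complementarity means $D=\emptyset$.

Li, Yamashita and Fukushima [7] solve $F(z)=0$ by a smoothing BFGS method whose subproblems are positive definite linear systems. They prove Q-superlinear convergence under strict complementarity, together with boundedness, nonsingularity and Lipschitz assumptions [7, Theorem 5.1]. Their paper ends by asking whether strict complementarity is needed.

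Degeneracy is not an obstacle for every method. Qi and Jiang [9] showed that the generalized Newton method for KKT equations is quadratically convergent under the linear independence and strong second order conditions. They also observed that a direct use of quasi-Newton updates does not guarantee a superlinear rate. Structured quasi-Newton methods that attain this rate are given in [9, 10]. Local convergence theory for quasi-Newton methods on nonsmooth equations, including linear upper bounds, is developed in [2, 5]. These results do not decide the question in [7].

On the negative side, cyclic and linearly convergent BFGS runs in unconstrained minimization appear in [4, 6]. The closest constructions are recent. Xie [11] found a self-similar three-step cycle on a polyhedral function and transferred such cycles to nonlinear examples through a stable manifold. Chen [3] obtained arbitrarily slow linear convergence by continuing a cycle from a singular limit. We use both devices. In those papers the objective is designed for the purpose, and its gradient is discontinuous at the limit point. Here the problem is given in advance, and the merit function $\|F\|^2$ is continuously differentiable.

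We prove two results under Assumption A of Section 2, which consists of Lipschitz Hessians, linear independence and the strong second order condition.

1. If $D\ne\emptyset$, then after a rescaling of the problem the method has runs that converge to $\bar z$ exactly linearly (Theorem 4.1). If its parameter $\gamma$ is at most $1.8/\sqrt{|D|}$, no admissible choice of smoothing parameters changes these runs. Thus a class of problems that satisfies Assumption A and is closed under rescaling cannot enjoy the superlinear convergence theorem if it contains a single degenerate instance.

2. If $|D|=1$, then for the problem as given, for all parameters and initial data, and for almost every smoothing sequence, the method does not generate an infinite sequence converging Q-superlinearly to $\bar z$ (Theorem 5.1).

The first failure is caused by the curvature of $\psi$, and the second by the effect of smoothing on the secant vector.

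Section 2 recalls the method and derives its homogeneous model. Section 3 constructs a periodic orbit of a planar model. The two theorems are proved in Sections 4 and 5, and Section 6 discusses their scope.

## 2. The Algorithm and Its Homogeneous Model

For $u\in R^2$ and $\epsilon>0$, put

$$\psi^\epsilon(u)=\psi(u)-\frac{\max\{\epsilon-\|u\|,0\}^2}{2\epsilon}.$$

Let $F_k$ be (1.2) with $\psi^{\epsilon_k}$ in place of $\psi$, and let $J_k$ be its Jacobian at $z_k$. Let $Q_k$ be $J_k^T$ with the block $\nabla_xL(z_k)$ replaced by zero. For $v\in R^N$ with $x$-part $v^x$, the method approximates $J_k^Tv$ by

$$K_k(v,\delta)=Q_kv+\delta^{-1}\big(L(x_k+\delta v^x,\lambda_k,\mu_k)-L(z_k),\ 0,\ 0\big).$$

**Algorithm 1** ([7]) The parameters are $\rho,\beta\in(0,1)$, $0<\gamma<2/\sqrt m$, $\sigma_1,\sigma_2,\alpha_{-1}>0$ and a summable positive sequence $\{\eta_k\}$. The inputs are $z_0$, a symmetric positive definite matrix $B_0$ and a *smoothing sequence* $\{\omega_k\}\subset(0,1]$. Iteration $k$ is as follows.

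*Step 1.* Stop if $F(z_k)=0$. If $k\ge1$ and $\epsilon_{k-1}<\gamma\|F(z_k)\|$, keep $\epsilon_k=\epsilon_{k-1}$. Otherwise *reset* $\epsilon_k=\frac12\omega_k\gamma\|F(z_k)\|$.

*Step 2.* Put $q_k=K_k(F_k(z_k),\alpha_{k-1})$ and $p_k=-B_k^{-1}q_k$.

*Step 3.* If $\|F(z_k+p_k)\|\le\beta\|F(z_k)\|$, put $\alpha_k=1$. Otherwise let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with

$$\|F_k(z_k+\alpha p_k)\|^2\le(1+\eta_k-\sigma_1\alpha^2)\|F_k(z_k)\|^2-\sigma_2\alpha^2\|p_k\|^2.$$

*Step 4.* Put $s_k=\alpha_kp_k$, $z_{k+1}=z_k+s_k$, $r_k=K_k(F_k(z_{k+1})-F_k(z_k),1)$ and

$$y_k=r_k+\big(\|F_k(z_k)\|+\max\{0,-r_k^Ts_k/\|s_k\|^2\}\big)s_k,$$

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}. \tag{2.1}$$

At a reset, [7] allows any positive $\epsilon_k\le\frac12\min\{\gamma\|F(z_k)\|,\epsilon_{k-1}\}$. The minimum is then attained by its first entry, so the smoothing sequences describe exactly the permitted choices. We always have $\epsilon_k<\gamma\|F(z_k)\|$.

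Fix a KKT point $\bar z$. We group the constraint gradients at $\bar x$ as the rows of three matrices. The matrix $C_0$ holds the weakly active constraints, $C_1$ the other active inequalities and the equalities, and $C_2$ the inactive inequalities.

**Assumption A** (i) The Hessians of $f$, $g_i$ and $h_j$ are Lipschitz continuous at $\bar x$.

(ii) The rows of $C_0$ and $C_1$ together are linearly independent.

(iii) $H=\nabla_xL(\bar z)$ is positive definite on $\ker C_1$.

For $e=(e^x,e^\lambda,e^\mu)\in R^N$, write $a=C_0e^x$ and $b=(e^\lambda_i)_{i\in D}$. The components of $F$ that do not belong to weakly active constraints are continuously differentiable near $\bar z$. Let $A$ be their Jacobian at $\bar z$. After reordering components,

$$F(\bar z+e)=\hat F(e)+O(\|e\|^2),\qquad \hat F(e)=\big(Ae,\ (\psi(a_i,b_i))_{i\in D}\big). \tag{2.2}$$

For $z_k$ near $\bar z$, small $v$ and bounded $\delta$, Assumption A(i) also gives

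$$K_k(v,\delta)=J_k^Tv+O\big((\|z_k-\bar z\|+\|v\|)\|v\|\big). \tag{2.3}$$

**Lemma 2.1** *Let Assumption A hold and $D\neq\emptyset$. There are a symmetric positive definite matrix $M$ and a matrix $W$ such that $Ma-b=W^TAe$ for all $e$. The map $e\mapsto(Ae,a,b)$ is injective, and $\hat F(e)\ne0$ for $e\ne0$.*

**Proof** Let $e^\lambda_I$ be the part of $e^\lambda$ belonging to inactive constraints. Up to signs, the blocks of $Ae$ are

$$\ell=He^x-\nabla g(\bar x)e^\lambda-\nabla h(\bar x)e^\mu,\qquad C_1e^x,\qquad e^\lambda_I.$$

By (ii) and (iii), the system

$$HV=C_0^TM+C_1^T\Pi,\qquad C_0V=I,\qquad C_1V=0$$

has a unique solution $(V,M,\Pi)$, and $M=V^THV$ is positive definite. Multiplying $\ell$ by $V^T$ gives

$$Ma-b=V^T\ell-\Pi^TC_1e^x+(C_2V)^Te^\lambda_I.$$

This defines $W$, and

$$W^TW=V^TV+\Pi^T\Pi+(C_2V)^TC_2V. \tag{2.4}$$

If $Ae=0$ and $a=b=0$, then $0=\ell^Te^x=(e^x)^THe^x$. Hence $e^x=0$ by (iii), and $e=0$ by (ii). Finally, $\hat F(e)=0$ implies $b=Ma$ and $a^Tb=0$, so $a=b=0$ and $e=0$. □

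A *rescaling* of (1.1) multiplies the weakly active constraints by positive numbers and substitutes $x=Sx'$ with $S$ nonsingular. It preserves $D$ and Assumption A. We keep the same symbols for the rescaled problem, and write $\mathbf 1$ for a vector of ones.

**Lemma 2.2** *Let Assumption A hold and $D\neq\emptyset$. For each sufficiently small $\kappa>0$ there is a rescaling with the following property. In suitable linear coordinates $(a,b,\zeta)$ for $e$, and after an orthogonal transformation of its values,*

$$\hat F=\big(\kappa(Ma-b),\ \zeta,\ (\psi(a_i,b_i))_{i\in D}\big),\qquad M=M^T,\quad M\mathbf 1=\mathbf 1. \tag{2.5}$$

*If $|D|=1$, then $S$ can be a multiple of the identity.*

**Proof** We first use the classical diagonal scaling of a positive definite matrix [8]. The minimizer of $\frac12v^TMv-\sum\log v_i$ over $v>0$ satisfies $v_i(Mv)_i=1$. Dividing $g_i$ by $v_i$ replaces $M$ by $\mathrm{diag}(v)M\,\mathrm{diag}(v)$. So we may assume $M\mathbf 1=\mathbf 1$.

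The substitution $x=Sx'$ replaces $V$ by $S^{-1}V$ and leaves $M$, $\Pi$ and $C_2V$ unchanged. Since $V$ has full column rank, (2.4) lets us arrange $W^TW=\kappa^{-2}I$. Complete the rows of $\kappa W^T$ to an orthogonal matrix. This matrix maps $Ae$ to $(\kappa(Ma-b),\zeta)$ with $\zeta\in R^{N-2|D|}$. By Lemma 2.1, $e\mapsto(a,b,\zeta)$ is an isomorphism. □

Let $\hat J$ be the Jacobian of $\hat F$. The *model iteration* consists of (2.1) and

$$B_ks_k=-\hat J(e_k)^T\hat F(e_k),\quad e_{k+1}=e_k+s_k,\quad y_k=\hat J(e_k)^T\big(\hat F(e_{k+1})-\hat F(e_k)\big). \tag{2.6}$$

It is invariant under linear changes of coordinates and under orthogonal transformations of $\hat F$. Multiplying $e_0$ by a positive number multiplies every $e_k$ by that number and leaves every $B_k$ unchanged.

## 3. A Periodic Orbit in the Plane

In this section $\hat F(a,b)=(\kappa(a-b),\psi(a,b))$ with $a,b\in R$. In the coordinates $v=(X,Y)=(\kappa a,b)$, for $X>0$, this map is

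$$\Gamma(v)=v-\kappa\Big(Y,\ \frac{Y^2}{X+\sqrt{X^2+\kappa^2Y^2}}\Big).$$

It is analytic in $(\kappa,v)$, also at $\kappa=0$, and

$$\Gamma'(v)^T\Gamma(v)=v+\kappa\nabla P(v)+O(\kappa^2),\qquad P(X,Y)=-XY-\frac{Y^3}{2X}.$$

We seek $d_k=(1,t_k)$, $\tau_k>0$ and symmetric $B_k=I+\kappa E_k$, with indices modulo 3, such that one model step takes $(d_k,B_k)$ to $(\kappa\tau_kd_{k+1},B_{k+1})$. Put

$$s_k=\kappa\tau_kd_{k+1}-d_k,\qquad y_k=B_ks_k+\kappa\tau_k\Gamma'(d_k)^T\Gamma(d_{k+1}).$$

The conditions are $B_ks_k=-\Gamma'(d_k)^T\Gamma(d_k)$ and (2.1). These are 15 equations in 15 unknowns. After division by $\kappa$ they remain analytic, and at $\kappa=0$ they become

$$E_kd_k-\nabla P(d_k)=\tau_kd_{k+1},\qquad E_k-E_{k+1}=\tau_kT(d_k,d_{k+1}), \tag{3.1}$$

where

$$T(d,e)=\frac{de^T+ed^T}{\|d\|^2}-\frac{(d^Te)\,dd^T}{\|d\|^4}.$$

**Lemma 3.1** *System (3.1) has a solution at which its Jacobian is nonsingular and $\tau_k>1.8\|d_k\|$ for $k=1,2,3$.*

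**Proof** *Elimination of the matrices.* Since $T(d,e)d=e$, (3.1) implies $E_kd_{k-1}=\nabla P(d_{k-1})$. Multiply the first equation of (3.1) by $d_{k-1}^T$, and sum the second over $k$. This gives

$$\tau_k\,d_{k-1}^Td_{k+1}=\tfrac12(t_{k-1}-t_k)^3,\qquad\sum_{k=1}^3\tau_kT(d_k,d_{k+1})=0. \tag{3.2}$$

Conversely, let (3.2) hold with distinct $t_k$. For any symmetric $E_1$, the second equation of (3.1) consistently defines $E_2$ and $E_3$. By (3.2), the residuals $n_k$ of the first equation satisfy $d_{k-1}^Tn_k=d_k^Tn_{k-1}$. In particular $d_1^Tn_2=d_2^Tn_1$, so a symmetric change of $E_1$ makes $n_1=n_2=0$. Then $n_3$ is orthogonal to $d_1$ and $d_2$, and vanishes too.

*Reduction to two unknowns.* Consider $t_1<t_2<t_3$ with $d_1^Td_3<0$. There are unique $X_k>0$ such that the vectors $v_k=X_kd_k$ satisfy $v_2=v_1+v_3$ and $v_1^Tv_3=-1$. Put $p=-v_1^Tv_2$ and $c=v_2^Tv_3$. We look for a solution with $0<p<c<2p$. We have

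$$\|v_1\|^2=1-p,\quad\|v_2\|^2=c-p,\quad\|v_3\|^2=1+c,\quad\Delta:=\det(v_1,v_3)=\sqrt{c-p-pc},$$

and $t_j-t_i=\Delta/(X_iX_j)$ for $i<j$. Also $T(d_k,d_{k+1})=(X_k/X_{k+1})T(v_k,v_{k+1})$. Eliminating $\tau_k$ from (3.2) and cancelling $\Delta^3/(2X_1^2X_2^2X_3^2)$ leaves

$$\frac{X_2^2}{c}T(v_1,v_2)+X_3^2\,T(v_2,v_3)+\frac{X_1^2}{p}T(v_3,v_1)=0.$$

In the basis $v_1v_1^T,\ v_1v_3^T+v_3v_1^T,\ v_3v_3^T$, this reads

$$\frac{X_2^2}{c(1-p)}\Big(\frac{2-p}{1-p},1,0\Big)+\frac{X_3^2}{(c-p)^2}(-c,-p,c-2p)+\frac{X_1^2}{p(1+c)}\Big(0,1,\frac1{1+c}\Big)=0.$$

Write $c=\nu p$. The first and third components say that $(X_1,X_2,X_3)$ is proportional to

$$\xi_1=(1+\nu p)\sqrt{2-\nu},\qquad\xi_2=\frac{\nu(1-p)}{\sqrt{2-p}},\qquad\xi_3=\nu-1.$$

The second component and the identity $X_2=X_1+X_3$ then become

$$G_1:=\frac{\nu}{2-p}-p\nu(2-\nu)-1=0,\qquad G_2:=\xi_2-\xi_1-\xi_3=0. \tag{3.3}$$

Taking inner products of the $v_k$ with $X_1v_3-X_3v_1=(0,\Delta)$ recovers

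$$t_1=-\frac{\xi_1+(1-p)\xi_3}{\xi_1\Delta},\qquad t_2=\frac{c\xi_1+p\xi_3}{(\xi_1+\xi_3)\Delta},\qquad t_3=\frac{(1+c)\xi_1+\xi_3}{\xi_3\Delta}. \tag{3.4}$$

Conversely, take a root of (3.3) with $0<p<1$, $1<\nu<2$ and $c-p-pc>0$. Choose positively oriented $v_1,v_3$ with the above inner products, and rotate them until $\xi_1v_3-\xi_3v_1$ points along the positive $Y$-axis. The first coordinates of $v_1$, $v_1+v_3$ and $v_3$ are then positive and proportional to $\xi_1,\xi_2,\xi_3$. So the root yields a solution of (3.2).

*Existence.* On the box $0.103\le p\le0.104$, $1.924\le\nu\le1.926$, we have

$$\partial_pG_1=\frac{\nu}{(2-p)^2}-\nu(2-\nu)>0,\qquad\partial_\nu G_1=\frac1{2-p}+2p(\nu-1)>0,$$

$$\partial_pG_2<0,\qquad\partial_\nu G_2\ge\frac1{2\sqrt{2-\nu}}-1-p>0.$$

Hence the Jacobian of $(G_1,G_2)$ is nonsingular there. Substitution gives the following values, each with error less than $0.1$.

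| $(p,\nu)$ | $10^4G_1$ | $10^4G_2$ |
|---|---|---|
| $(0.103,\,1.925)$ | $-1.1$ | $5.3$ |
| $(0.104,\,1.925)$ | $2.8$ | $-10.7$ |
| $(0.104,\,1.924)$ | $-4.4$ | not needed |
| $(0.103,\,1.926)$ | $6.1$ | not needed |

By the last two rows, $G_1=0$ defines a continuous curve $\nu(p)$ across the box. By the first two, $\nu(0.103)>1.925>\nu(0.104)$, and $G_2$ changes sign along the curve. So (3.3) has a root in the box.

At this root, $0.351\le\xi_1/\xi_3\le0.359$ and $0.273\le\Delta\le0.276$. By (3.4),

$$-13.1\le t_1\le-12.6,\qquad0.46\le t_2\le0.475,\qquad5.14\le t_3\le5.25.$$

Now (3.2) gives $\tau_1/\|d_1\|>50$, $\tau_2/\|d_2\|>10$ and

$$\frac{\tau_3}{\|d_3\|}\ge\frac{(5.14-0.475)^3}{2(13.1\cdot0.475-1)\sqrt{1+5.25^2}}>1.8.$$

*Nonsingularity.* Move from this solution by $\delta$ times a null vector of the Jacobian of (3.1). Then (3.1) holds up to $O(\delta^2)$. The derivation of (3.2)–(3.4) used only arithmetic with nonzero divisors and square roots of positive numbers, so these relations also hold up to $O(\delta^2)$.

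Since the Jacobian of $(G_1,G_2)$ is nonsingular, $p$ and $\nu$ change by $O(\delta^2)$. So do $t_k$ and $\tau_k$, by (3.4) and (3.2). So does $E_k$, which is determined by $E_kd_k$ and $E_kd_{k-1}$. The null vector is therefore zero. □

**Proposition 3.1** *For all sufficiently small $\kappa>0$, the planar model iteration has an orbit $e_k=(a_k,b_k)$ with positive definite $B_k$ and $y_k^Ts_k>0$ such that*

$$e_{k+3}=\Theta e_k,\qquad B_{k+3}=B_k,\qquad0<\Theta<1.$$

*With a constant $C$ independent of $\kappa$ and $k$,*

$$\|\hat F(e_{k+1})\|\le C\kappa\|\hat F(e_k)\|,\qquad|b_k|\le C\kappa a_k,\qquad a_k>a_{k+1}>1.8\|\hat F(e_k)\|. \tag{3.5}$$

**Proof** The implicit function theorem continues the solution of Lemma 3.1 to small $\kappa>0$. By homogeneity it gives an orbit with $\Theta=\kappa^3\tau_1\tau_2\tau_3$. Normalize its $k$-th point to $d_k$. Then $a_k=1/\kappa$, $b_k=t_k$ and $a_{k+1}=\tau_k$. Moreover, $\|\hat F(e_k)\|=\|d_k\|+O(\kappa)$, $\|\hat F(e_{k+1})\|=O(\kappa)$ and $y_k^Ts_k=\|d_k\|^2+O(\kappa)$. All assertions follow. □

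## 4. Linear Convergence

To pass from the model to Algorithm 1, we use a form of the Lyapunov–Perron construction. It needs no information on the stability of the orbit.

**Lemma 4.1** *Let $\mathcal T$ be a $C^2$ map from a neighborhood of the origin of a Euclidean space to that space, with $\mathcal T(0)=0$. Suppose that $\theta\in(0,1)$ is not the modulus of an eigenvalue of $\Lambda=\mathcal T'(0)$. Then the following holds for all sufficiently small $\delta>0$. If the maps $R_j$ are continuous and $\|R_j\|\le\delta^2\theta^j$ on the ball of radius $\delta$, then*

$$\xi_{j+1}=\mathcal T(\xi_j)+R_j(\xi_j)$$

*has a solution with $\|\xi_j\|\le\delta\theta^j$ for all $j\ge0$.*

**Proof** The sequences with $\|\xi_j\|\le\delta\theta^j$ form a compact convex set $\mathcal K\subset\ell^\infty$. On this set, $n_j=\mathcal T(\xi_j)-\Lambda\xi_j+R_j(\xi_j)=O(\delta^2\theta^j)$. Let $P_-$ and $P_+$ be the spectral projections of $\Lambda$ for moduli below and above $\theta$. Define

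$$\xi_j'=\sum_{i<j}\Lambda^{j-1-i}P_-n_i-\sum_{i\ge j}\Lambda^{j-1-i}P_+n_i,$$

where negative powers are taken on the range of $P_+$. Then $\|\xi_j'\|\le C\delta^2\theta^j$. For small $\delta$, the map $\xi\mapsto\xi'$ sends $\mathcal K$ continuously into itself. It has a fixed point by Schauder's theorem, and this point satisfies $\xi_{j+1}=\Lambda\xi_j+n_j$. □

**Theorem 4.1** *Let Assumption A hold and $D\ne\emptyset$, and fix the parameters of Algorithm 1. There is a rescaling of (1.1) for which every neighborhood of $\bar z$ contains a point $z_0$ that, with a suitable positive definite $B_0$, has the following properties.*

*(i) All smoothing sequences with $\inf_k\omega_k\ge\frac12$ generate the same infinite sequence $\{(z_k,B_k)\}$. If $\gamma\le1.8/\sqrt{|D|}$, every smoothing sequence generates it.*

*(ii) Along this sequence $\alpha_k=1$ for all $k\geq 0$, and $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded.*

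*(iii) The iterates converge to $\bar z$, and*

$$\liminf_{k\to\infty}\frac{\|z_{k+1}-\bar z\|}{\|z_k-\bar z\|}>0,\qquad0<\lim_{k\to\infty}\|z_k-\bar z\|^{1/k}<1.$$

**Proof** Choose $\kappa$ so small that Lemma 2.2 and Proposition 3.1 apply and $C\kappa<\min\{\beta,\frac14\}$.

In the coordinates of (2.5), let $\mathcal P$ be the plane of points $(a\mathbf 1,b\mathbf 1,0)$ with $a,b\in R$. Since $M=M^T$ and $M\mathbf 1=\mathbf 1$, for nonzero $e,e'\in\mathcal P$ the vector $\hat J(e)^T\hat F(e')$ lies in $\mathcal P$ and is given by the planar formula. Extend the matrices of Proposition 3.1 by the identity on $\mathcal P^\perp$. Returning to the coordinates $e$, we obtain an orbit $(e_k^*,B_k^*)$ of (2.6) with $e^*_{k+3}=\Theta e_k^*$ and $B^*_{k+3}=B_k^*$. Its residual norms are $\sqrt{|D|}$ times the planar ones.

Now consider the auxiliary iteration obtained from Algorithm 1 by putting $F_k=F$ and $\alpha_k=1$. For small $\sigma>0$, introduce

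$$\xi_j=\Big(\frac{z_{3j}-\bar z}{\sigma\Theta^j}-e_0^*,\ B_{3j}-B_0^*\Big).$$

Three model steps, written in these variables, give a smooth map $\mathcal T$ with $\mathcal T(0)=0$. By homogeneity, $\mathcal T$ does not depend on $j$ or $\sigma$.

Near $e_0^*,\dots,e_3^*$, no pair $(a_i,b_i)$ vanishes. Uniformly there, as $t\downarrow0$,

$$t^{-1}F(\bar z+te)=\hat F(e)+O(t),\qquad F'(\bar z+te)=\hat J(e)+O(t).$$

By (2.3), the difference quotients introduce relative errors $O(t)$. Since $y_k^Ts_k>0$ on the model orbit, the maximum in Step 4 is zero nearby, and the remaining correction to $r_k$ is $O(t)s_k$. Three auxiliary steps therefore have the form

$$\xi_{j+1}=\mathcal T(\xi_j)+R_j(\xi_j),$$

where $R_j$ is continuous and $O(\sigma\Theta^j)$ on a fixed neighborhood of $0$.

Apply Lemma 4.1 with $\theta\in(\Theta,1)$, a small $\delta$ and any sufficiently small $\sigma$. It gives an auxiliary run with

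$$z_k-\bar z=\sigma\big(e_k^*+O(\delta\theta^{k/3})\|e_k^*\|\big),\qquad B_k=B_k^*+O(\delta\theta^{k/3}).$$

This run satisfies (ii) and (iii).

It remains to show that Algorithm 1 generates it. For small $\delta$ and $\sigma$, (3.5) gives

$$\|F(z_{k+1})\|\le\min\{\beta,\tfrac14\}\|F(z_k)\|. \tag{4.1}$$

It also shows that, at both $z_k$ and $z_{k+1}$, each pair $(g_i(x),\lambda_i)$ with $i\in D$ has norm greater than $1.8\|F(z_k)\|/\sqrt{|D|}$. The same is true for $i\notin D$, since those pairs stay away from zero. Suppose that

$$\epsilon_k\le1.8\|F(z_k)\|/\sqrt{|D|}. \tag{4.2}$$

Then $F_k=F$ near both points, and (4.1) makes Step 3 accept the unit step. Iteration $k$ thus agrees with the auxiliary iteration.

If $\gamma\le1.8/\sqrt{|D|}$, then (4.2) always holds. If all $\omega_k\ge\frac12$, then (4.1) and induction show that every iteration resets $\epsilon_k$. Hence $\epsilon_k<\|F(z_k)\|/\sqrt m$, and (4.2) holds again. □

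**Corollary 4.1** *Consider a class of problems with distinguished KKT points that satisfies Assumption A and is closed under rescaling. Suppose that, for some choice of parameters, every infinite run of Algorithm 1 that converges to a distinguished point does so R-superlinearly. Then every distinguished point is strictly complementary.*

The simplest instance of Theorem 4.1 is

$$\min\ \tfrac12\kappa^2x^2\quad\text{s.t.}\quad\kappa x\ge0$$

with small $\kappa>0$. Here $F$ is the planar map of Section 3, its level sets are bounded, and every smoothed Jacobian at the solution is nonsingular. The runs constructed above satisfy every hypothesis of [7, Theorem 5.1] except strict complementarity.

## 5. Failure for Almost All Smoothing Sequences

Throughout this section Assumption A holds and $D=\{i_0\}$. No rescaling is made. Write $Ue=(a,b)\in R^2$, and note that $U$ has rank 2. For a run of Algorithm 1, define

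$$\varphi_k=\|F(z_k)\|,\quad d_k=\frac{z_k-\bar z}{\varphi_k},\quad u_k=\frac{(g_{i_0}(x_k),\lambda_{k,i_0})}{\varphi_k},\quad c_k=\frac{\epsilon_k}{\varphi_k}\in(0,\gamma),$$

$$w_k=U^T\nabla\psi^{c_k}(u_k),\qquad\hat q_k=A^TAd_k+\psi^{c_k}(u_k)w_k,\qquad\hat y_k=\hat q_k+\tfrac12c_kw_k.$$

The term $\frac12c_kw_k$ is the source of the failure. A very successful step lands well inside the smoothing region, and the secant vector records this.

**Lemma 5.1** *Suppose that an infinite run converges Q-superlinearly to $\bar z$. Then $d_k$, $\hat q_k$ and $\hat y_k$ are bounded, and $\hat q_k^Td_k$ and $\hat y_k^Td_k$ are at least $(1-\gamma/2)^2+o(1)$. Moreover,*

$$B_{k+1}-B_k=-\alpha_k\frac{\hat q_k\hat q_k^T}{\hat q_k^Td_k}+\frac{\hat y_k\hat y_k^T}{\hat y_k^Td_k}+o(1), \tag{5.1}$$

$$B_kd_k=\alpha_k\hat q_k+o(1),\qquad B_{k+1}d_k=\hat y_k+o(1), \tag{5.2}$$

$$\log\frac{\det B_{k+1}}{\det B_k}=\log\frac1{\alpha_k}+\log\frac{\hat y_k^Td_k}{\hat q_k^Td_k}+o(1). \tag{5.3}$$

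**Proof** By (2.2) and Lemma 2.1, $d_k$ is bounded and $\varphi_{k+1}/\varphi_k\to0$. Also

$$u_k=Ud_k+o(1),\qquad \|Ad_k\|^2+\psi(u_k)^2\to1,\qquad s_k=-\varphi_k(d_k+o(1)).$$

The functions $\psi^c$ are uniformly Lipschitz, and $\psi^c(0)=-c/2$. So (2.3) gives $q_k=\varphi_k(\hat q_k+o(1))$ and $r_k=-\varphi_k(\hat y_k+o(1))$.

Each of $\nabla\psi^c(u)^Tu$, $\psi^c(u)$ and $\psi^c(u)+c/2$ differs from $\psi(u)$ by at most $c/2$. Hence both inner products have the form

$$1+\psi(u_k)(\delta+\delta')+\delta\delta'+o(1),\qquad|\delta|,|\delta'|\le\gamma/2<1.$$

This expression is affine in $\psi(u_k)$, and its values at $\pm1$ give the lower bound. Thus $r_k^Ts_k>0$ eventually, and $y_k=-\varphi_k(\hat y_k+o(1))$.

Since $B_ks_k=-\alpha_kq_k$, (2.1) yields (5.1). The standard identity $\det B_{k+1}/\det B_k=y_k^Ts_k/s_k^TB_ks_k$ (see [1]) yields (5.3).

By (5.1), the increments of $B_k$ are bounded. So $\|B_ks_j\|\le C(j-k+1)\varphi_j$ for $j>k$, and

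$$B_k(z_k-\bar z)=\alpha_kq_k-\sum_{j>k}B_ks_j=\alpha_kq_k+o(\varphi_k).$$

This is the first formula in (5.2). The second follows from it and (5.1). □

Now fix the parameters, $z_0$ and $B_0$, and let the $\omega_k$ be independent and uniform on $(0,1]$. Until the end of the section, we suppose for contradiction that the hypothesis of Lemma 5.1 holds on an event $\mathcal G$ of positive probability.

By Egorov's theorem, we may shrink $\mathcal G$ so that all estimates in that lemma are uniform on $\mathcal G$ for $k\ge k_0$. We may also assume that $B_{k_0}$ and $B_{k_0}^{-1}$ are bounded on $\mathcal G$. Then $\|B_k\|\le Ck$ there for $k\ge k_0$.

We use the following terms.

- Events $\Omega_k$ are *negligible* if $K^{-1}\sum_{k<K}\Pr(\mathcal G\cap\Omega_k)\to0$. This property is preserved by finite unions and shifts of the index.
- We write $X_k\approx Y_k$ if the events $\|X_k-Y_k\|>\eta$ are negligible for every $\eta>0$. The relation holds *on* $\Omega_k$ if this is true after intersection with $\Omega_k$.
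- A nonnegative sequence $X_k$ *stays away from zero* if $\limsup_KK^{-1}\sum_{k<K}\Pr(\mathcal G\cap\{X_k<\eta\})\to0$ as $\eta\downarrow0$. Such a factor can be cancelled from a relation $X_kY_k\approx0$.
- A quantity is *known at time $k$* if it is a function of $\omega_0,\dots,\omega_{k-1}$. Examples are $z_k$, $B_k$, $\alpha_{k-1}$, $d_k$ and $u_k$.

**Lemma 5.2** *(i) The events $c_k\ne\gamma\omega_k/2$ are negligible, and $\alpha_k$ stays away from zero.*

*(ii) For each pair $\alpha,\alpha'$ of powers of $\rho$, let $\Pi_k^{\alpha,\alpha'}$ be a vector polynomial of degree at most 3 that is known at time $k$. Put $\Pi_k=\Pi_k^{\alpha_k,\alpha_{k+1}}$. If $\Pi_k(c_k)\approx0$ on events $\Omega_k$, then every coefficient of $\Pi_k$ is $\approx0$ on $\Omega_k$.*

**Proof** (i) Suppose that iteration $k$ has no reset, and let $j<k$ be the last reset. Then $\omega_j<2\varphi_k/\varphi_j$. Given $\delta\in(0,1)$, there is $j_0$ such that $\varphi_k/\varphi_j\le\delta^{k-j}$ on $\mathcal G$ whenever $k>j\ge j_0$.

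The case $j\ge j_0$ thus has probability at most $2\delta/(1-\delta)$ within $\mathcal G$. The probability of the case $j<j_0$ tends to zero, because resets occur infinitely often on $\mathcal G$. This proves the first claim.

Summing (5.3) and using $\|B_K\|\le CK$ gives $\sum_{k_0\le k<K}\log(1/\alpha_k)\le C'K$ on $\mathcal G$. Markov's inequality proves the second claim.

(ii) By (i), apart from events of arbitrarily small average probability, $c_k=\gamma\omega_k/2$ and $(\alpha_k,\alpha_{k+1})$ lies in a fixed finite set. For each pair in that set, $\omega_k$ is independent of $\Pi_k^{\alpha,\alpha'}$.

Let $\Pi$ have degree at most 3 and a coefficient of norm at least $\eta$. By Remez's inequality, $\Pr(\|\Pi(\gamma\omega_k/2)\|\le\eta')\le C(\eta'/\eta)^{1/3}$. Sum over the finite set and let $\eta'\downarrow0$. □

**Lemma 5.3** *The events $\|u_k\|<c_k$ are negligible, and*

$$w_k^Td_{k+1}\approx0,\qquad\hat q_k^Td_{k+1}\approx0,\qquad\hat q_{k+1}^Td_k\approx0. \tag{5.4}$$

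**Proof** For $c>\|u\|$, we have

$$\psi^c(u)=\mathbf 1^Tu-\frac{\|u\|^2+c^2}{2c},\qquad\nabla\psi^c(u)=\mathbf 1-\frac uc.$$

On the event $\|u_k\|<c_k$, the vector $c_k^2(\alpha_k\hat q_k-B_kd_k)$ is therefore a cubic polynomial in $c_k$ with leading coefficient $-\frac12\alpha_kU^T\mathbf 1$. By (5.2) and Lemma 5.2(ii), $\alpha_k\approx0$ on these events. By Lemma 5.2(i), they are negligible. In particular, $\|u_k\|$ stays away from zero.

Outside negligible events, smoothing is thus inactive at $z_k$ and at $z_{k+1}$ in their respective iterations. We may use the formulas

$$w_k=U^T\nabla\psi(u_k),\qquad\hat q_k=A^TAd_k+\psi(u_k)w_k. \tag{5.5}$$

These vectors and the unsmoothed $q_k$ are known at time $k$. For each given value of $\alpha_k$, so are $z_{k+1}$, $d_{k+1}$ and $\hat q_{k+1}$. We also have $\hat q_k^Td_k\approx1$ and $w_k^Td_k\approx\psi(u_k)$. The norm $\|w_k\|$ has a positive lower bound, since $\|\nabla\psi\|\ge\sqrt2-1$.

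Drop the index $k$, and write $+$ for $k+1$. Apply (5.1) to $d_+$ and use (5.2). With $t=c/2$, we get

$$\big((\hat q+tw)^Td\big)\chi+\big((\hat q+tw)^Td_+\big)(\hat q+tw)\approx0,$$

where

$$\chi=Bd_+-\alpha\frac{\hat q^Td_+}{\hat q^Td}\hat q-\alpha_+\hat q_+.$$

Lemma 5.2(ii) applies. The coefficient of $t^2$ gives $w^Td_+\approx0$. The other two coefficients then give

$$\chi\approx-(\hat q^Td_+)\hat q,\qquad(\hat q^Td_+)\big(w-\psi(u)\hat q\big)\approx0.$$

Multiplying the last relation by $d_+^T$ shows that $\psi(u)(\hat q^Td_+)^2\approx0$, and hence $\psi(u)\hat q^Td_+\approx0$. It follows that $(\hat q^Td_+)w\approx0$, so $\hat q^Td_+\approx0$.

Finally, (5.2) and the symmetry of $B_+$ give $\alpha_+\hat q_+^Td\approx\hat y^Td_+\approx0$. We cancel $\alpha_+$. □

**Lemma 5.4** *Put $v_k=u_k/\|u_k\|$. The distance from $v_k$ to $\{(1,0),(0,1)\}$ is $\approx0$.*

**Proof** We have $\nabla\psi(u_k)=\mathbf 1-v_k$. Use the first relation in (5.4), and subtract the other two using (5.5). This gives

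$$(\mathbf 1-v_k)^Tv_{k+1}\approx0,\qquad\psi(v_{k+1})\,(\mathbf 1-v_{k+1})^Tv_k\approx0.$$

Consider unit vectors $v,v'$ that solve these equations exactly. If $\psi(v')=0$, then $v^Tv'=\mathbf 1^Tv'=1$, so $v=v'\in\{(1,0),(0,1)\}$.

Otherwise $\mathbf 1^Tv=\mathbf 1^Tv'=v^Tv'\ne1$. Then $v'$ is $v$ with its coordinates exchanged, and $v^Tv'=(\mathbf 1^Tv)^2-1$. Hence $\mathbf 1^Tv=(1-\sqrt5)/2$. Call the two unit vectors with this property $v^+$ and $v^-$.

Let $\Omega_k$ be the event $\mathbf 1^Tv_k<0$, which is known at time $k$. By compactness, $\Omega_k$ and $\Omega_{k+1}$ differ by negligible events, and on $\Omega_k$ the directions alternate approximately between $v^+$ and $v^-$. It suffices to prove that the $\Omega_k$ are negligible.

Put $w^\pm=U^T(\mathbf 1-v^\pm)$ and $M_0=A^TA+w^+(w^+)^T+w^-(w^-)^T$. Since $(\mathbf 1-v^\pm)^Tv^\mp=0$, we have $\hat q_j\approx M_0d_j$ on $\Omega_k$ for each fixed offset $j-k$.

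By (5.1) and (5.4), $(B_{j+2}-B_{j+1})d_{j+2}\approx0$. So (5.2) gives, on $\Omega_k$,

$$B_{j+1}d_{j+2}\approx\alpha_{j+2}M_0d_{j+2},\qquad B_{j+1}d_j\approx M_0d_j+\tfrac12c_jw_j.$$

By symmetry,

$$(\alpha_{j+2}-1)\,d_j^TM_0d_{j+2}\approx\tfrac12c_jw_j^Td_{j+2}\approx-\tfrac{1+\sqrt5}{4}\,c_j\|u_{j+2}\|.$$

The modulus of the right side stays away from zero. Therefore $\alpha_k,\dots,\alpha_{k+N}\le\rho$ on $\Omega_k$, outside negligible events.

Fix a small $\eta>0$, and let $\Omega_k'$ be the event $\omega_k,\dots,\omega_{k+N}\le\eta$. On $\Omega_k\cap\Omega_k'$, outside negligible events, the following identities hold with errors $O(\eta)$ for $k\le j\le k+N$:

$$B_jd_j=\alpha_jM_0d_j,\qquad d_j^TM_0d_j=1,\qquad B_{j+1}-B_j=(1-\alpha_j)M_0d_jd_j^TM_0.$$

We claim that $B_jd_i=M_0d_i+O(\eta)$ and $d_i^TM_0d_j=O(\eta)$ for $k\le i<j\le k+N$. The first statement holds for $j=i+1$. Whenever it holds, the symmetry of $B_j$ gives $(1-\alpha_j)d_i^TM_0d_j=O(\eta)$, which proves the second. The update then carries the first statement from $j$ to $j+1$.

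Thus $N+1$ vectors in $R^N$ have $M_0$-Gram matrix $I+O(\eta)$. This is impossible for small $\eta$, so the events $\Omega_k\cap\Omega_k'$ are negligible.

Since $\mathcal G$ can be approximated by events that depend on finitely many $\omega_j$, independence gives

$$\Pr(\mathcal G\cap\Omega_k\cap\Omega_k')-\eta^{N+1}\Pr(\mathcal G\cap\Omega_k)\to0.$$

Hence the $\Omega_k$ are negligible. □

**Theorem 5.1** *Let Assumption A hold, and let exactly one constraint be weakly active at $\bar z$. Fix any parameters of Algorithm 1, any $z_0$ and any symmetric positive definite $B_0$. The smoothing sequences for which the run is infinite and converges Q-superlinearly to $\bar z$ form a set of product Lebesgue measure zero.*

**Proof** We complete the contradiction. By Lemma 5.4, $\psi(u_k)\approx0$, and so $\hat y_k^Td_k\approx\hat q_k^Td_k\approx1$. Summing (5.3) now gives

$$\mathbb E\Big[1_{\mathcal G}\sum_{k_0\le k<K}\log(1/\alpha_k)\Big]=o(K).$$

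Thus the events $\alpha_k\ne1$ are negligible, and (5.1) becomes

$$B_{k+1}-B_k\approx\tfrac12c_k(w_k\hat q_k^T+\hat q_kw_k^T)+\tfrac14c_k^2w_kw_k^T,\qquad\hat q_k\approx A^TAd_k. \tag{5.6}$$

Let $Z=\ker U$. Choose $e^{(1)},e^{(2)}\in R^N$ with $Ue^{(1)}=(1,0)$, $Ue^{(2)}=(0,1)$ and $Ae^{(i)}\perp AZ$. Since $\hat F(e^{(i)})=(Ae^{(i)},0)$, Lemma 2.1 gives $Ae^{(i)}\ne0$.

By Lemma 5.4, there are an index $i=i(k)\in\{1,2\}$ and bounded $\zeta_k\in Z$ such that

$$d_k\approx\|u_k\|e^{(i)}+\zeta_k,\qquad w_k^Te^{(i)}\approx0,\qquad w_k^Te^{(3-i)}\approx1.$$

Also $w_k\perp Z$. So (5.6) gives $\zeta^T(B_{k+1}-B_k)\zeta\approx0$ for each $\zeta\in Z$, and

$$(e^{(1)})^T(B_{k+1}-B_k)e^{(2)}\approx\tfrac12c_k\|u_k\|\,\|Ae^{(i)}\|^2.$$

Outside negligible events, $\|u_k\|\ge c_k=\gamma\omega_k/2$. The right side is then at least $c_*\omega_k^2$ for a constant $c_*>0$. The increments are bounded on $\mathcal G$, so summation and the law of large numbers yield

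$$\frac{\mathbb E[1_{\mathcal G}\,\zeta^TB_K\zeta]}{K}\to0\quad(\zeta\in Z),\qquad\liminf_{K\to\infty}\frac{\mathbb E[1_{\mathcal G}\,(e^{(1)})^TB_Ke^{(2)}]}{K}\ge\frac{c_*}3\Pr(\mathcal G)>0. \tag{5.7}$$

The matrices $B_k/k$ are positive definite and bounded on $\mathcal G$. The first relation in (5.7), applied to a basis of $Z$, therefore implies $B_k\zeta_k/k\approx0$. By (5.2), $B_kd_k/k\approx0$. Subtracting and cancelling $\|u_k\|$, we obtain $B_ke^{(i(k))}/k\approx0$.

Whichever value $i(k)$ takes, it follows that $(e^{(1)})^TB_ke^{(2)}/k\approx0$. This contradicts the second relation in (5.7). □

## 6. Discussion

The question raised in [7] has a negative answer. By Corollary 4.1, strong convexity, linear constraints or analytic data cannot take the place of strict complementarity.

The failure in Theorem 4.1 does not come from switching between active sets. By (3.5), the run satisfies $g_i(x_k)>|\lambda_{k,i}|$ for all $i\in D$ and all $k$ when $\kappa$ is small. Nor is it peculiar to the BFGS formula. Using another fixed member of the Broyden class, or taking $y_k$ as the difference of gradients of $\frac12\|F\|^2$, changes the planar update by $O(\kappa^2)$. System (3.1) is unchanged, so Proposition 3.1 holds for these variants as well.

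Both theorems have limits. Theorem 4.1 uses a rescaling and special initial data, and its linear factor is small, of order $\kappa$. Theorem 5.1 treats one weakly active constraint. It does not exclude finite termination or R-superlinear convergence, and it says nothing about any single smoothing sequence such as $\omega_k\equiv1$. We do not know whether it extends to several weakly active constraints, or whether Algorithm 1 can converge sublinearly under Assumption A.
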